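\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\tow}{tow}
\begin{document}

\title{The Fastest Decay of the Queue Length Violation Probability under an Average Power Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Chen, and Letaief showed that, in Rayleigh fading, a finite average power lets the queue length violation probability decay faster than any fixed iterated exponential. They left open the exact conditions for zero, exponential, and arbitrary-decay-rate tails. In this paper, we find the best possible tail in their model, which has constant arrivals, perfect causal channel knowledge, and no peak power limit. For every i.i.d. fading distribution and every power budget above the water-filling minimum, one scalar recursion gives the optimal tail up to a bounded shift of the queue length. The lower bound covers all causal policies, and one stationary policy meets it, up to this shift, at all thresholds. Necessary and sufficient conditions for the three kinds of tails follow. In Rayleigh fading, the optimal tail is the reciprocal of an exponential tower that gains one level per slot of buffered arrivals. In Nakagami-$m$ fading with $m<1$, it is doubly exponential. We then treat correlated Rayleigh and Rician fading with any spectral density. The tower law persists if the logarithm of the density is integrable. Otherwise, the long-run violation probability can be made zero at a finite threshold.
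\end{abstract}

\section{Introduction}
Ultra reliable and low-latency services require that a long backlog at the transmitter be a very rare event. Over a fading link, the backlog can be held down by transmitting through deep fades, but this is expensive. A basic question is therefore how fast the tail of the queue length can decay under a given average power.

Cross-layer design addresses this tradeoff by adapting the rate to both the channel and the buffer. Berry and Gallager \cite{bg} studied the power needed for a given mean delay. Lee and Jindal \cite{lj} minimized the energy of one packet with a hard deadline. This energy is finite only if the inverse channel gain has a finite mean, which is also the classical condition for channel inversion \cite{gv} and excludes Rayleigh fading.

For the tail itself, effective capacity \cite{ec} describes exponential decay, and Li and Chen \cite{lc} developed methods for evaluating a given buffer-aware policy. The closest work is that of Li, Chen, and Letaief \cite{src}. They distinguished zero violation probability (Scenario 1), a linear exponent (Scenario 2), and an exponent growing like any fixed iterated exponential (Scenario 3). Their main result places Rayleigh fading in Scenario 3. They also placed Nakagami-$m$ fading in Scenarios 1, 3, and 2 for $m\ge2$, $1\le m<2$, and $0.5\le m<1$, respectively. These are achievability results at some finite power. Necessary and sufficient conditions, and more complex channels, were posed as open problems.

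In this paper, we determine the optimal tail. Let $Z$ be the inverse channel gain, $A$ the arrivals per slot, and $P$ any budget above the water-filling minimum. Starting from $u_0=P/A$, solve $u_k=\E\{\min(Z,u_{k+1})\}$ successively. For i.i.d. fading, Theorem 1 shows that the least violation probability at threshold $kA$ is $u_0/u_k$, up to a bounded shift of $k$. Theorem 2 deduces necessary and sufficient conditions for the three scenarios. Theorem 3 gives the optimal decay for every Nakagami parameter. In particular, the decay in Rayleigh fading has a limit, namely a tower of height $k+O(1)$, and for $m<1$ the exponential guarantee of \cite{src} improves to a doubly exponential one. Theorem 4 settles correlated Rayleigh and Rician fading with a spectral density.

Several ideas used here are known. The recursion is that of the Cayley--Moser stopping problem \cite{moser}. Run in the opposite direction from $\E\{Z\}$, it gives the one-shot thresholds of \cite[Sec.~VI]{lj}. Spending power in inverse proportion to the probability of a rare event underlies power-controlled ARQ \cite{arq}, and it produces towers of exponentials in feedback coding \cite{gn}. The distinction between predictable and unpredictable Gaussian fading is central to noncoherent capacity \cite{lap}. Our contribution is to show that the stopping recursion governs the whole queue, although data arrive continually, may be split freely, and cost power exponentially in the rate.

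Throughout, $x^+=\max(x,0)$, $0\cdot\infty=0$, and $1/\infty=0$. The indicator function is $\I\{\cdot\}$, and $\E\{X;E\}=\E\{X\I\{E\}\}$. The $j$-fold iterated exponential is $\exp_j$. The tower function is defined by $\tow(0)=1$ and $\tow(k+1)=e^{\tow(k)}$.

\section{System Model}
We use the link model of \cite{src}, and allow policies with memory.

\subsection{Physical Layer}
The channel coefficients $h[n]\in\mathbb{C}$, $n\in\mathbb{Z}$, form a stationary ergodic process. We choose the units of data and power so that the time-bandwidth product of a slot and the noise power equal one. Sending $s[n]$ nats in slot $n$ then takes the power
\begin{equation}
P[n]=\big(e^{s[n]}-1\big)Z_n,\quad Z_n=|h[n]|^{-2}\in(0,\infty].
\end{equation}
Let $Z$ have the distribution of $Z_n$. It need not have a density. We assume that $p_\infty=\Pr\{Z=\infty\}<1$. The case $p_\infty>0$ models limited receiver sensitivity.

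\subsection{Network Layer}
In each slot, $A>0$ nats enter an infinite buffer, so that
\begin{equation}
q[n+1]=q[n]+A-s[n],\quad q[1]=0.
\end{equation}
Let $\mathcal{F}_n$ be generated by $h[1],\dots,h[n]$ and a random seed independent of the channel. A \emph{policy} is any $\mathcal{F}_n$-measurable choice of $s[n]\in[0,q[n]+A]$. Its average power and violation probability are
\begin{align}
P_{\rm avg}&=\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\E\{P[n]\},\\
\varepsilon(q_{\rm th})&=\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\Pr\{q[n]>q_{\rm th}\}.\label{eps}
\end{align}
We write $\underline{\varepsilon}(q_{\rm th})$ for the lower limit in Eq.~\eqref{eps}, and $\varepsilon^*(q_{\rm th},P)$ for the infimum of $\varepsilon(q_{\rm th})$ over policies with $P_{\rm avg}\le P$.

The water-filling minimum is the finite number
\begin{equation}
P_{\min}=\inf\big\{\E\{(e^{w(Z)}-1)Z\}:\E\{w(Z)\}>A\big\},\label{pmin}
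\end{equation}
where $w$ ranges over bounded nonnegative measurable functions. No smaller budget supports the rate $A$ \cite{gv,bg}. We consider all budgets $P>P_{\min}$.

\section{Tail Distribution Analysis in I.I.D. Fading}
In this section, the fading is i.i.d., except in Lemma 3. We first prove a lower bound, then construct a matching policy, and finally classify the channels. Define
\begin{equation}
M(z)=\E\{\min(Z,z)\}=\int_0^z\Pr\{Z>x\}\,dx,
\end{equation}
and let $M^k$ be its $k$-fold iterate. Let $G(u)=\sup\{z:M(z)\le u\}$, with $G(\infty)=\infty$. The sequence that describes the optimal tail is
\begin{equation}
u_0=\frac PA,\quad u_{k+1}=G(u_k),\quad \tau_k(P)=\frac{u_0}{u_k}.\label{rec}
\end{equation}

The function $M$ is continuous, concave, and nondecreasing, and $M(z)/z$ decreases to $p_\infty$. For finite $z$, $M(z)\le u$ is equivalent to $z\le G(u)$. Moreover, $G(u)=\infty$ exactly when $\E\{Z\}\le u$, and otherwise $M(G(u))=u$.

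We call a finite $u_*$ \emph{admissible} if $\Pr\{Z<u_*\}>0$. Then $\rho=M(u_*)/u_*\in(0,1)$ and $M(z)\le\rho z$ for $z\ge u_*$. Hence
\begin{equation}
\Pr\{Z>u\}\le\rho,\quad G(u)\ge u/\rho,\quad\text{for }u\ge u_*.\label{rho}
\end{equation}
If $P>P_{\min}$, then $P/A$ is admissible. Otherwise $Z\ge P/A$ almost surely, and $e^w-1\ge w$ in Eq.~\eqref{pmin} would give $P_{\min}\ge P$. In particular, $u_k$ increases to infinity.

\subsection{Lower Bound for All Policies}
We cut the buffer into layers of height $A$ and charge each transmitted nat to the layer that it leaves.

\textbf{Lemma 1.} For every policy, every integer $k\ge0$, and every $\Lambda\in(0,\infty)$,
\begin{equation}
P_{\rm avg}/A+\Lambda\,\underline{\varepsilon}(kA)\ge M^{k+1}(\Lambda).
\end{equation}

\begin{IEEEproof}
For $i\ge0$, let
\begin{align*}
b_i[n]&=\min\big\{1,(q[n]/A+1-i)^+\big\},\\
d_i[n]&=b_i[n]-b_{i+1}[n+1].
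\end{align*}
Then $b_0[n]=1$ and $b_{k+1}[n]\le\I\{q[n]>kA\}$. Since $q[n+1]\le q[n]+A$, we have $d_i[n]\ge0$. Since $\sum_{i\ge0}b_i[n]=q[n]/A+1$, we have $\sum_{i\ge0}d_i[n]=s[n]/A$. Therefore, for every $\lambda>0$,
\begin{gather}
\textstyle\sum_{i\ge0}Z_nd_i[n]\le P[n]/A,\label{cost}\\
Z_nd_i[n]+\lambda b_{i+1}[n+1]\ge b_i[n]\min(Z_n,\lambda).\label{layer}
\end{gather}

Set $\lambda_{k+1}=\Lambda$ and $\lambda_i=M(\lambda_{i+1})\le\Lambda$ for $0\le i\le k$. Let $\beta_i(T)=\frac1T\sum_{n=1}^T\E\{b_i[n]\}$. Because $b_i[n]$ is independent of $Z_n$, averaging Eq.~\eqref{layer} with $\lambda=\lambda_{i+1}$ yields
\begin{equation*}
\frac1T\sum_{n=1}^T\E\{Z_nd_i[n]\}+\lambda_{i+1}\beta_{i+1}(T)+\frac\Lambda T\ge\lambda_i\beta_i(T).
\end{equation*}
Summing over $i=0,\dots,k$ and using Eq.~\eqref{cost}, we obtain
\begin{equation*}
\frac1{AT}\sum_{n=1}^T\E\{P[n]\}+\Lambda\beta_{k+1}(T)+\frac{(k+1)\Lambda}T\ge\lambda_0.
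\end{equation*}
Here $\lambda_0=M^{k+1}(\Lambda)$. Let $T\to\infty$ along a subsequence that attains $\underline{\varepsilon}(kA)$.
\end{IEEEproof}

\subsection{Transmission Policy}
A \emph{monotone rule} is a sequence of functions $r_n:\mathbb{R}\to[0,\infty)$, with $r_n$ determined by $h[1],\dots,h[n]$, such that $r_n(x)\le(x+A)^+$ and both $r_n(x)$ and $x-r_n(x)$ are nondecreasing. Used alone, it is a policy with queue length $Q_n$ and power $Y_n$, where $Q_1=0$ and
\begin{equation*}
Q_{n+1}=Q_n+A-r_n(Q_n),\quad Y_n=(e^{r_n(Q_n)}-1)Z_n.
\end{equation*}

Fix an admissible $u_*$. Choose positive integers $N$ and $D$ with $\rho e^{A/N}<1$ and $2N\rho^{D-1}\le1-\rho$, and put
\begin{equation}
C=\frac{2e^{A(D+1)}}{1-\rho e^{A/N}}\ge2A.
\end{equation}
Given a finite $v_0\ge u_*$, let $v_{k+1}=G(v_k)$. The channel selects the target level $\kappa_n=\min\{i\ge0:Z_n\le v_{i+1}\}$, where $\min\emptyset=\infty$. Our rule is
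\begin{equation}
\begin{split}
r_n(x)&=A\min\{J,\,D+J/N\},\\
J&=(x/A+1-\kappa_n)^+.
\end{split}\label{rule}
\end{equation}
It is nondecreasing and 1-Lipschitz in $x$, and is a monotone rule. It clears a small excess over the target at once, but only a fraction of a large excess. This controls the exponential cost of high rates.

\textbf{Lemma 2.} Under the rule in Eq.~\eqref{rule}, the sequence $\{Y_n\}$ is uniformly integrable, and for all $n\ge1$ and $k\ge0$,
\begin{equation}
\E\{Y_n\}\le Cv_0,\qquad\Pr\{Q_n>kA\}\le\frac{2v_0}{v_{k+1}}.
\end{equation}

\begin{IEEEproof}
Let $\kappa$ be the target level of $Z$. For $k\ge1$, put $p_k=\Pr\{\kappa\ge k\}=\Pr\{Z>v_k\}\le\rho$. Let $t_0=1$ and $t_k=p_1\cdots p_k$. The definition of $G$ gives
\begin{equation*}
t_kv_k\ge t_k\E\{Z;\kappa\le k\}+t_{k+1}v_{k+1},
\end{equation*}
where both sides vanish if $v_k=\infty$. By telescoping,
\begin{equation}
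t_k\le\frac{v_0}{v_k},\qquad\sum_{k\ge0}t_k\E\{Z;\kappa\le k\}\le v_0.\label{tele}
\end{equation}

Define $c_0=1$ and
\begin{equation*}
c_{k+1}=c_k+2\rho^{D-1}\sum_{i=0}^k\Pr\{\kappa=i\}\rho^{\lfloor(k-i)/N\rfloor}.
\end{equation*}
Summing the increments gives $c_k\le1+2N\rho^{D-1}/(1-\rho)\le2$. With $X_n=Q_n/A$, we prove by induction on $n$ that
\begin{equation}
\Pr\{X_n>k-1\}\le c_kt_k\quad\text{for all }k\ge0.\label{ind}
\end{equation}
This is clear for $n=1$, and also for $k=0$. Consider the event $X_{n+1}>k$, which implies $X_n>k-1$. Since $\kappa_n$ is independent of $X_n$, the part of this event with $\kappa_n\ge k+1$ has probability at most $p_{k+1}c_kt_k=c_kt_{k+1}$.

On the part with $\kappa_n=i\le k$, we have $J=X_n+1-i>k-i$. Sending $AJ$ would give $X_{n+1}=i\le k$, so the rule must have sent $A(D+J/N)$. Hence
\begin{equation*}
X_n>k-1+D+\ell,\quad\text{where }\ell=\lfloor(k-i)/N\rfloor.
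\end{equation*}
This part has probability at most
\begin{equation*}
2t_{k+D+\ell}\Pr\{\kappa=i\}\le2t_{k+1}\rho^{D-1+\ell}\Pr\{\kappa=i\}.
\end{equation*}
These bounds sum to $c_{k+1}t_{k+1}$, which proves Eq.~\eqref{ind}. The tail bound now follows from Eq.~\eqref{tele}.

For the power, Eq.~\eqref{ind} gives $\Pr\{\lceil X_n\rceil=l\}\le2t_l$. This event is independent of $Z_n$, and on it $Y_n\le\varphi_l(Z_n)$, where
\begin{equation*}
\varphi_l(Z)=Z\,\I\{\kappa\le l\}\,e^{A(D+1+(l-\kappa)/N)}.
\end{equation*}
Using $t_l\le t_i\rho^{l-i}$ for $l\ge i$ and Eq.~\eqref{tele}, we obtain
\begin{equation*}
\sum_{l\ge0}2t_l\E\{\varphi_l(Z)\}\le C\sum_{i\ge0}t_i\E\{Z;\kappa=i\}\le Cv_0.
\end{equation*}
Thus $\E\{Y_n\}\le Cv_0$. Likewise,
\begin{equation*}
\sup_n\E\{Y_n;Y_n>y\}\le\sum_{l\ge0}2t_l\E\{\varphi_l(Z);\varphi_l(Z)>y\},
\end{equation*}
which tends to zero as $y\to\infty$ by dominated convergence.
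\end{IEEEproof}

The power $Cv_0$ may exceed the budget. The next lemma trades this excess for a fixed amount of buffer space.

\textbf{Lemma 3.} Let the fading be stationary and ergodic, and let $\{r_n\}$ be a monotone rule with uniformly integrable $\{Y_n\}$. For each $P>P_{\min}$, there are a function $w$ and an integer $L\ge0$ such that the policy
\begin{equation*}
s[n]=\min\big\{q[n]+A,\ \max\{w(Z_n),r_n(q[n]-LA)\}\big\}
\end{equation*}
has $P_{\rm avg}\le P$ and $q[n]\le Q_n+LA$ for all $n$.

\begin{IEEEproof}
Choose $w$ in Eq.~\eqref{pmin} with power $P_w<P$. Let $W_1=0$ and $W_{n+1}=(W_n+A-w(Z_n))^+$. As in Loynes' construction \cite{loynes}, stationarity shows that $W_n$ has the distribution of
\begin{equation*}
\max_{0\le j<n}\ \sum_{i=1}^j\big(A-w(Z_{-i})\big).
\end{equation*}
By the ergodic theorem, the supremum over all $j\ge0$ is finite almost surely. Hence $\sup_n\Pr\{W_n>x\}\to0$ as $x\to\infty$.

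By induction, $q[n]\le W_n$. If $x=q[n]-LA\le Q_n$, then monotonicity gives
\begin{equation*}
q[n+1]-LA\le\max\{-LA,\,x+A-r_n(x)\}\le Q_{n+1}.
\end{equation*}
This proves the bound on $q[n]$. It follows that $r_n(q[n]-LA)\le r_n(Q_n)$. The left side vanishes unless $q[n]>(L-1)A$, so
\begin{equation*}
\E\{P[n]\}\le P_w+\E\{Y_n;W_n>(L-1)A\}.
\end{equation*}
By uniform integrability, a large $L$ makes the last term at most $P-P_w$ for all $n$.
\end{IEEEproof}

\subsection{Optimal Tail Distribution of the Queue Length}
We now combine the lemmas into the main result.

\textbf{Theorem 1.} Consider i.i.d. fading with $p_\infty<1$, and fix $P_0>P_{\min}$. There is an integer $K$, depending only on $A$, $P_0$, and the fading distribution, such that the following hold for every $P\ge P_0$.
\begin{itemize}
\item Every policy with $P_{\rm avg}\le P$ satisfies
\begin{equation}
\underline{\varepsilon}(kA)\ge\tau_{k+K}(P)\quad\text{for all }k\ge0.\label{lb}
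\end{equation}
\item One policy with $P_{\rm avg}\le P$, in which $s[n]$ is a fixed function of $q[n]$ and $|h[n]|^2$, satisfies
\begin{equation}
\varepsilon\big((k+K)A\big)\le\tau_k(P)\quad\text{for all }k\ge0.\label{ub}
\end{equation}
\end{itemize}
If $p_\infty=0$, then for all sufficiently large $P$ and all $k\ge0$,
\begin{equation}
\tau_{k+2}(P)\le\varepsilon^*(kA,P)\le\tau_k(P).\label{two}
\end{equation}

\begin{IEEEproof}
Take $u_*=P_0/A$, and choose an integer $j\ge1$ with $\rho^{-j}\ge C/A\ge2$. By Eq.~\eqref{rho}, $u_j\ge2u_0$. If $\Lambda=u_{k+1+j}$ is finite, then $M^{k+1}(\Lambda)=u_j$, and Lemma 1 gives
\begin{equation}
\underline{\varepsilon}(kA)\ge\frac{u_j-u_0}{u_{k+1+j}}\ge\tau_{k+1+j}(P).\label{conv}
\end{equation}
If $\Lambda=\infty$, then $\tau_{k+1+j}(P)=0$ and the bound is trivial.

For achievability, use the rule in Eq.~\eqref{rule} with $v_0=\max(u_*,P/C)$. If $P/C\ge u_*$, this rule meets the budget by Lemma 2. Otherwise $v_0=u_*$, and we apply Lemma 3 with the budget $P_0$. The resulting $L$ does not depend on $P$. In both cases, $q[n]\le Q_n+LA$ and
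\begin{equation*}
v_0\le u_0\le(C/A)v_0\le v_j.
\end{equation*}
Since $G$ is nondecreasing, $v_{k+2j}\ge2v_{k+j}\ge2u_k$. Lemma 2 then gives
\begin{equation*}
\varepsilon\big((k+2j+L)A\big)\le2v_0/v_{k+2j}\le\tau_k(P).
\end{equation*}
Thus $K=2j+L$ satisfies Eqs.~\eqref{lb} and \eqref{ub}.

If $p_\infty=0$, then $M(z)/z\to0$, so $G(u)\ge(C/A)u$ for large $u$. For large $P$, we therefore have $u_1\ge2u_0$, and Eq.~\eqref{conv} holds with $j=1$. We also have $v_0=P/C\le u_0/2$ and $v_1\ge u_0$, so Lemma 2 gives $\varepsilon(kA)\le u_0/u_k$.
\end{IEEEproof}

Theorem 1 gives a rule for sizing the buffer. For a target $\epsilon\in(0,1)$, count the applications of $M$ needed to bring $P/(A\epsilon)$ down to $P/A$ or below. The least threshold at which the target can be met is $A$ times this count, to within $(K+1)A$. This holds uniformly in $\epsilon$ and in $P\ge P_0$.

\subsection{Necessary and Sufficient Conditions for the Three Scenarios}
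We state the scenarios of \cite{src} for a given budget. Scenario 2 is taken in the strict sense that a linear exponent is the best possible. Scenario 3 is written as an upper bound on the tail, so it contains Scenario 1.

\textbf{Definition 1.} Under the constraint $P_{\rm avg}\le P$, a system is in
\begin{itemize}
\item Scenario 1 if some policy has $\varepsilon(q_{\rm th})=0$ at a finite $q_{\rm th}$;
\item Scenario 2 if $-q_{\rm th}^{-1}\ln\varepsilon^*(q_{\rm th},P)$ has a finite positive limit as $q_{\rm th}\to\infty$;
\item Scenario 3 if, for every $j\ge1$, some policy has $\varepsilon(q_{\rm th})\le1/\exp_j(q_{\rm th})$ for all large $q_{\rm th}$.
\end{itemize}

\textbf{Theorem 2.} For i.i.d. fading and any $P>P_{\min}$, the system is in
\begin{itemize}
\item Scenario 1 if and only if $\E\{Z\}<\infty$;
\item Scenario 2 if and only if $p_\infty>0$, in which case the limit is $A^{-1}\ln(1/p_\infty)$;
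\item Scenario 3 if and only if $\sup_kM^k(\exp_j(k))<\infty$ for every $j\ge1$.
\end{itemize}

\begin{IEEEproof}
With $k=\lfloor q_{\rm th}/A\rfloor\ge K$, Theorem 1 gives
\begin{equation}
\tau_{k+K+1}(P)\le\varepsilon^*(q_{\rm th},P)\le\tau_{k-K}(P),\label{sand}
\end{equation}
and one policy meets all the upper bounds. Since $u_k\to\infty$, some $u_k$ is infinite exactly when $\E\{Z\}<\infty$. This proves the first claim.

If $\E\{Z\}<\infty$, then $p_\infty=0$ and Scenario 2 fails. Otherwise, $u_k/u_{k+1}=M(u_{k+1})/u_{k+1}\to p_\infty$. Hence $k^{-1}\ln u_k\to\ln(1/p_\infty)\in(0,\infty]$, and Eq.~\eqref{sand} proves the second claim.

For $a>0$ and real $b$, we have $\exp_{j+1}(ax-b)/\exp_j(x)\to\infty$ as $x\to\infty$. By Eq.~\eqref{sand}, Scenario 3 therefore holds exactly when, for every $j$, $u_k\ge\exp_j(k)$ for all large $k$. This inequality is equivalent to $M^k(\exp_j(k))\le u_0$, which proves necessity. Conversely, the stated condition provides an $i$ with $M^k(\exp_{j+1}(k))\le u_i$ for all $k$. Then $u_{k+i}\ge\exp_{j+1}(k)\ge\exp_j(k+i)$ for large $k$.
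\end{IEEEproof}

Thus, above $P_{\min}$, the budget affects neither the scenario nor the optimal linear exponent. To evaluate Rayleigh fading, we need an elementary growth estimate.

\textbf{Lemma 4.} Let $\{y_k\}$ be a sequence of positive real numbers.
\begin{itemize}
\item[(a)] If $\alpha,c\ge1$, and $y_k\ge1$ and $y_{k+1}\le\exp(cy_k^\alpha)$ for large $k$, then $y_k\le\tow(k+K)$ for some $K$ and all $k$.
\item[(b)] If $a>0$, $y_k\to\infty$, and $y_{k+1}\ge\exp(ay_k)$ for large $k$, then $y_{k+K}\ge\tow(k)$ for some $K$ and all $k$.
\end{itemize}

\begin{IEEEproof}
In (a), put $z_k=2\alpha cy_k^\alpha$. For large $k$, we have $z_k\ge y_k$ and $z_{k+1}\le2\alpha ce^{z_k/2}\le z_ke^{z_k/2}\le e^{z_k}$. In (b), put $z_k=\sqrt{y_k}$. For large $k$, we have $1\le z_k\le y_k$ and $z_{k+1}\ge e^{az_k^2/2}\ge e^{z_k}$. Both claims follow by induction.
\end{IEEEproof}

\textbf{Definition 2.} A system obeys the \emph{tower law} at budget $P$ if there is an integer $K$ with two properties. Every policy with $P_{\rm avg}\le P$ has $\underline{\varepsilon}(kA)\ge1/\tow(k+K)$ for all $k\ge0$. One such policy has $\varepsilon((k+K)A)\le1/\tow(k)$ for all $k\ge0$.

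Since $\tow(k+1)\ge2\tow(k)$, constant factors in these bounds can be absorbed into $K$.

\textbf{Theorem 3.} Consider i.i.d. Nakagami-$m$ fading with $\E\{|h[n]|^2\}=1$, and fix $P>P_{\min}$.
\begin{itemize}
\item If $m>1$, the system is in Scenario 1.
\item If $m=1$ (Rayleigh fading), it obeys the tower law.
\item If $0<m<1$, then as $q_{\rm th}\to\infty$,
\begin{equation}
-\ln\varepsilon^*(q_{\rm th},P)=\Theta\big((1-m)^{-q_{\rm th}/A}\big).
\end{equation}
\end{itemize}

\begin{IEEEproof}
The power gain has the density $m^mx^{m-1}e^{-mx}/\Gamma(m)$. Thus $\Pr\{Z>z\}\sim m^{m-1}z^{-m}/\Gamma(m)$ as $z\to\infty$. For $m>1$, this gives $\E\{Z\}<\infty$, and Theorem 2 applies.

For $m=1$, it gives $M(z)\sim\ln z$. Hence $e^{u_k/2}\le u_{k+1}\le e^{2u_k}$ for large $k$. Lemma 4 and Theorem 1 yield the tower law.

For $m<1$, it gives $\ln M(z)=(1-m)\ln z+O(1)$. Let $\gamma=1/(1-m)$, and choose $c$ with $|\ln u_{k+1}-\gamma\ln u_k|\le(\gamma-1)c$ for all $k$. Then
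\begin{align*}
\ln u_{k+1}-c&\ge\gamma(\ln u_k-c),\\
\ln u_{k+1}+c&\le\gamma(\ln u_k+c).
\end{align*}
Since $\ln u_k>c$ eventually, $\ln u_k=\Theta(\gamma^k)$. Now apply Eq.~\eqref{sand}.
\end{IEEEproof}

The tower law strengthens \cite[Theorem 2]{src} in both directions. At any budget above $P_{\min}$, one policy beats all fixed iterated exponentials. On the other hand, a tail with $\varepsilon(kA)\le1/\tow(k+a_k)$ and $a_k\to\infty$ needs infinite power. For $m<1$, the system is in none of the scenarios of Definition 1.

\section{Tail Distribution Analysis in Correlated Fading}
In this section, $h[n]-\mu$ is a stationary, circularly symmetric, complex Gaussian process with unit variance and spectral density $S$ on $[-\frac12,\frac12]$. The constant $\mu$ is zero for Rayleigh fading and nonzero for Rician fading.

We use two classical facts. First, a stationary Gaussian process with a spectral density is ergodic \cite{mar}. Second, given $\mathcal{F}_{n-1}$, $h[n]$ has the distribution $\mathcal{CN}(\hat h_n,\nu_n)$, where $\hat h_n=\E\{h[n]\,|\,\mathcal{F}_{n-1}\}$ is affine in $h[1],\dots,h[n-1]$. By the Kolmogorov--Szeg\H{o} formula \cite[Ch.~XII]{doob}, the constants $\nu_n\le1$ decrease to
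\begin{equation}
\nu=\exp\int_{-1/2}^{1/2}\ln S(f)\,df.
\end{equation}

\textbf{Theorem 4.} Consider the above channel and fix $P>P_{\min}$. If $\nu>0$, the system obeys the tower law. If $\nu=0$, it is in Scenario 1.

\begin{IEEEproof}
\emph{Lower bound for $\nu>0$.} Let $\omega_n=\exp(-(1+|\hat h_n|)^2/\nu)$. On the unit disc, the conditional density of $h[n]$ is at least $\omega_n/\pi$. Hence, for $\lambda\ge1$,
\begin{equation}
\E\{\min(Z_n,\lambda)\,|\,\mathcal{F}_{n-1}\}\ge\omega_n\int_{1/\lambda}^1\frac{dx}x=\omega_n\ln\lambda.\label{cond}
\end{equation}
By the conditional Jensen inequality,
\begin{equation*}
\E\{\omega_n^{-\nu/2}\}\le H:=\E\big\{e^{(1+|h[1]|)^2/2}\big\}<\infty.
\end{equation*}
Let $\alpha=1+2/\nu$. For a random variable $b\in[0,1]$, H\"older's inequality gives
\begin{equation}
\E\{b\}\le\E\{b^{1/\alpha}\}\le\E\{b\,\omega_n\}^{1/\alpha}H^{1-1/\alpha}.\label{hold}
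\end{equation}
Eqs.~\eqref{cost} and \eqref{layer} hold on every sample path, and $b_i[n]$ is $\mathcal{F}_{n-1}$-measurable. Together with Eqs.~\eqref{cond} and \eqref{hold}, they yield
\begin{multline*}
\E\{P[n]\}/A+\lambda\E\{b_{i+1}[n+1]\}\\
\ge H^{1-\alpha}\big(\E\{b_i[n]\}\big)^\alpha\ln\lambda.
\end{multline*}
Let $x_i=\liminf_T\beta_i(T)$, with $\beta_i$ as in Lemma 1. Averaging over $n$ and using the convexity of $x^\alpha$, we obtain
\begin{equation*}
P/A+\lambda x_{i+1}\ge H^{1-\alpha}x_i^\alpha\ln\lambda.
\end{equation*}
We have $x_0=1$. If $x_i>0$, take $\ln\lambda=cx_i^{-\alpha}$ with $c=(1+P/A)H^{\alpha-1}$. This gives $x_{i+1}\ge\exp(-cx_i^{-\alpha})>0$. Since $\underline{\varepsilon}(kA)\ge x_{k+1}$, Lemma 4(a) with $y_i=1/x_i$ proves the lower bound.

\emph{Achievability for $\nu>0$.} Let $F_n$ be the conditional distribution function of $|h[n]|^2$ given $h[1],\dots,h[n-1]$. It is continuous, and $F_n(x)\le x/\nu$. Thus $U_n=F_n(|h[n]|^2)$ is uniform on $(0,1)$ and independent of $h[1],\dots,h[n-1]$. The variables $Z_n'=1/(\nu U_n)$ are therefore i.i.d. and causally known, and $Z_n'\ge Z_n$.

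Apply Lemma 2 to $\{Z_n'\}$ with $v_0=u_*=2/\nu$. For this sequence, $M(z)=(1+\ln(\nu z))/\nu$ when $z\ge1/\nu$, so $v_{k+1}=e^{\nu v_k-1}/\nu$. By Lemma 4(b), $v_{k+K}\ge\tow(k)$ for some $K$. On the true channel, the same rule produces the same queue and uses no more power, so its powers are still uniformly integrable. Lemma 3 brings the average power within the budget at the cost of a fixed shift.

\emph{Achievability for $\nu=0$.} Group the slots into pairs $(n,n+1)$ with $n$ odd, and let $V_n=\max(|h[n]|^2,|\hat h_{n+1}|^2)$. Since $\nu_n\to0$, the covariance matrix of the Gaussian vector $(h[n],\hat h_{n+1})$ converges to that of $(h[1],h[2])$. The limit is nonsingular, because $|\int e^{2\pi if}S(f)df|<1$ for a probability density $S$. Hence, for $n$ at least some $n_0$, these vectors have uniformly bounded densities on $\mathbb{C}^2$. It follows that $\Pr\{V_n\le x\}\le c'x^2$ for a constant $c'$, so $\{1/V_n\}_{n\ge n_0}$ is uniformly integrable.

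In a pair with $n\ge n_0$, select slot $n$ if $|h[n]|\ge|\hat h_{n+1}|$. Otherwise, select slot $n+1$ if $|h[n+1]|\ge|\hat h_{n+1}|/2$. In all other cases, including $n<n_0$, the pair \emph{fails}. These decisions are causal. Define a monotone rule by $\min\{(x+A)^+,3A\}$ in selected slots and by zero elsewhere. The power in a selected slot is at most $4(e^{3A}-1)/V_n$, so the powers are uniformly integrable.

A failure with $n\ge n_0$ implies $|h[n+1]|<|h[n+1]-\hat h_{n+1}|$. For every $\delta>0$, its probability is at most $\Pr\{|h[1]|\le\delta\}+\nu_{n+1}/\delta^2$. The failure probabilities therefore tend to zero.

Let $\xi_j=Q_{2j-1}/A$, which is an integer. If pair $j$ fails, then $\xi_{j+1}=\xi_j+2$. Otherwise, $\xi_{j+1}\le\max(\xi_j-1,1)$. In both cases,
\begin{multline*}
(\xi_{j+1}-1)^+\le(\xi_j-1)^+-\I\{\xi_j\ge2\}\\
+3\,\I\{\text{pair $j$ fails}\}.
\end{multline*}
Summing over $j$ and taking expectations shows that the time average of $\Pr\{\xi_j\ge2\}$ tends to zero. When $\xi_j\le1$, both $Q_{2j-1}$ and $Q_{2j}$ are at most $2A$. Hence the rule has $\varepsilon(2A)=0$. By Lemma 3, some policy with $P_{\rm avg}\le P$ has $\varepsilon((L+2)A)=0$.
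\end{IEEEproof}

Gauss--Markov fading has $\nu>0$, so its memory changes the optimal tail only by a bounded shift. A spectrum that vanishes on an interval, such as Clarke's spectrum with normalized Doppler frequency below $\frac12$, has $\nu=0$. Such a Rayleigh channel is in Scenario 1 although $\E\{Z\}=\infty$. This last conclusion concerns the long-run average in Eq.~\eqref{eps}, and the policy uses noiseless knowledge of all the channel coefficients observed so far.

\section{Numerical Result}
To illustrate the recursion, we evaluate Eq.~\eqref{rec} for i.i.d. Rayleigh fading with $A=1$ and $P=3$. Here $P_{\min}\approx1.9$ and $M(z)=z(1-e^{-1/z})+E_1(1/z)$, where $E_1$ is the exponential integral. We obtain $u_1\approx12.66$ and $u_2\approx2.06\times10^5$. Thus $\tau_1\approx0.24$, $\tau_2\approx1.5\times10^{-5}$, and $\tau_3<10^{-80000}$.

Suppose instead that power gains below $0.01$ are unusable, so that $p_\infty\approx0.01$. Then $\tau_1$ is unchanged, but $\tau_2\approx3.5\times10^{-3}$ and $\tau_3\approx3.5\times10^{-5}$. The ratio of successive terms is already close to $p_\infty$, in agreement with Theorem 2. In both examples, the values describe the optimal tail only up to the shift in Theorem 1.

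\section{Conclusion}
For constant arrivals, perfect causal channel knowledge, and any average power budget above the water-filling minimum, we determined the optimal queue length tail of every i.i.d. fading channel up to a bounded shift. This gave necessary and sufficient conditions for the three scenarios of \cite{src}, a tower law for Rayleigh fading, and a doubly exponential law for Nakagami-$m$ fading with $m<1$. For correlated Rayleigh and Rician fading with a spectral density, the one-step prediction error decides between the tower law and zero long-run violation probability. Random arrivals, noisy channel estimates, and the boundary budget $P=P_{\min}$ are left for future work.

\end{document}
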